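# A ONE-ESTIMATE PROOF OF ROBINSON'S IMPLICIT-FUNCTION THEOREM FOR NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Robinson's implicit-function theorem for nonsmooth equations $F(x,y)=0$. The theorem assumes that $x$ lies in a Banach space, that $F$ is Lipschitzian in $y$ uniformly in $x$, and that at a given solution $F$ is strongly approximated in $x$ by a function with a Lipschitzian inverse defined around the origin. We keep these hypotheses and the original Lipschitz modulus. One estimate, comparing two sequences of iterates, gives existence, local uniqueness, and Lipschitz continuity together. No perturbation lemma, fixed-point theorem, or series is used.

The last section recovers a known result on generalized equations as a corollary.

*Key words.* Implicit function, strong approximation, Lipschitz continuity, generalized equation.

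## 1. Introduction

This paper simplifies the proof of the implicit-function theorem of Robinson [11, Theorem 3.2]. In that theorem the invertible partial derivative of the classical theory gives way to an approximating function $f$, which need be neither linear nor continuous but must have a Lipschitzian inverse. Under the hypotheses recalled in §3, the equation $F(x,y)=0$ then has a locally unique solution that is Lipschitzian in $y$.

The earlier proofs discussed below have two stages: a fixed-point theorem produces a solution for each $y$, and an estimate then compares the solutions for two values of $y$. We show that the first stage can be dropped. If the estimate is made for two sequences of iterates instead of two solutions, it also proves that solutions exist.

Robinson [11] first used the contraction mapping principle to extend the Banach perturbation lemma to Lipschitzian functions. He then verified the four hypotheses of that lemma for each $y$, and estimated the dependence on $y$ afterward. His earlier theorem on generalized equations [10] also rests on the contraction principle.

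Dontchev and Rockafellar [3], [4, §§2B, 5F] proved more general theorems by applying the contraction principle directly to a map that in the present setting is $x\mapsto f^{-1}(f(x)-F(x,y))$. Theirs is the simplest earlier proof known to us; an exposition appears in [8, Theorem 1.4.11]. We use the same map, which already underlies [11]. For related results, see Dontchev and Hager [2] and the survey of Ioffe [5, §4.2]. The estimate for the dependence of fixed points on a parameter is classical, and Lim [7] gives a set-valued form.

Our argument also has antecedents among proofs of the contraction principle itself. Kolodner [6] applied Cantor's intersection theorem on a bounded space, Boyd and Wong [1] applied it to sets of approximate fixed points, and Palais [9] drew both uniqueness and the Cauchy property from one inequality. Showing that iterates are Cauchy by bounding an upper limit by a fraction of itself is a familiar device of the same kind, and we do not claim it. Our contribution is to apply that device to two parameter values at once, so that the two stages of the implicit-function argument become one.

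Three sections follow. In §2 we fix the definitions. In §3 we prove the theorem and compare the proof with its predecessors. In §4 we apply it to generalized equations.

## 2. Strong approximation and upper limits

Throughout, $X$ is a Banach space, $Y$ and $Z$ are normed linear spaces, $\Xi$ is a neighborhood of $x_0\in X$, and $H$ is a neighborhood of $y_0\in Y$. We write $B(a,r)$ for the closed ball with center $a$ and radius $r$.

DEFINITION 2.1 [11, Definition 2.4]. Let $F:\Xi\times H\to Z$ and $f:\Xi\to Z$. Suppose that for every $\epsilon>0$ there are neighborhoods $U_0$ of $x_0$ and $V_0$ of $y_0$ such that, for all $y\in V_0$, the function $f-F(\cdot,y)$ is Lipschitzian on $U_0$ with modulus $\epsilon$. Then $f$ *strongly approximates $F$ in $x$* at $(x_0,y_0)$, and we write $f\approx_x F$.

The upper limit of a bounded double sequence of real numbers is

$$\limsup_{m,n\to\infty}a_{mn}=\lim_{N\to\infty}\ \sup_{m,n\ge N}a_{mn}.$$

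It is unchanged when $a_{mn}$ is replaced by $a_{m+1,n+1}$. By definition, a bounded sequence $(u_n)$ in $X$ is Cauchy exactly when the upper limit of $\|u_m-u_n\|$ is zero.

## 3. The implicit-function theorem

We state the theorem with the hypotheses and conclusions of [11]. Hypothesis (d) writes out the condition denoted there by $\delta(f,\Xi)=d_0>0$. It says that $f$ is one-to-one and that $f^{-1}$ is Lipschitzian on $f(\Xi)$ with modulus $1/d_0$.

THEOREM 3.1 (Robinson [11, Theorem 3.2]). *Let $X$ be a Banach space, $Y$ and $Z$ normed linear spaces, and $\Xi$ and $H$ neighborhoods of $x_0\in X$ and $y_0\in Y$. Let $F:\Xi\times H\to Z$ and $f:\Xi\to Z$ satisfy $F(x_0,y_0)=f(x_0)=0$, and suppose that:*

(a) *$f\approx_x F$ at $(x_0,y_0)$;*

(b) *$\|F(x,y)-F(x,y')\|\le\phi\|y-y'\|$ for all $x\in\Xi$ and $y,y'\in H$, where $\phi\ge0$;*

(c) *$f(\Xi)$ contains a neighborhood of $0$;*

(d) *$\|f(x)-f(x')\|\ge d_0\|x-x'\|$ for all $x,x'\in\Xi$, where $d_0>0$.*

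*Then, given any $\lambda>\phi/d_0$, there are neighborhoods $U$ of $x_0$ and $V$ of $y_0$ and a function $x(\cdot):V\to U$ such that:*

(i) *$x(y_0)=x_0$;*

(ii) *$\|x(y)-x(y')\|\le\lambda\|y-y'\|$ for all $y,y'\in V$;*

(iii) *for every $y\in V$, the point $x(y)$ is the one and only zero of $F(\cdot,y)$ in $U$.*

PROOF. Choose $q\in(0,1)$ with $\phi/d_0\le(1-q)\lambda$. The function $e(x,y)=f(x)-F(x,y)$ vanishes at $(x_0,y_0)$. Near that point, by (a) and (b), it is Lipschitzian with modulus $qd_0$ in $x$ and modulus $\phi$ in $y$. Hence by (c) and (d), if $r>0$ is small enough, the map $T_y(x)=f^{-1}(e(x,y))$ is defined for $x\in U=B(x_0,\lambda r)$ and $y\in V=B(y_0,r)$, and there it satisfies

$$\|T_y(x)-T_{y'}(x')\|\le q\|x-x'\|+(1-q)\lambda\|y-y'\|.\tag{3.1}$$

Also, $T_y(x)=x$ exactly when $F(x,y)=0$.

Taking $(x',y')=(x_0,y_0)$ in (3.1) gives $\|T_y(x)-x_0\|\le\lambda r$, so $T_y$ maps $U$ into itself. For any $x,x'\in U$ and $y,y'\in V$, the number

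$$L=\limsup_{m,n\to\infty}\|T_y^m(x)-T_{y'}^n(x')\|$$

is therefore defined and finite, the exponents denoting iteration. Applying (3.1) to the points $T_y^m(x)$ and $T_{y'}^n(x')$ and taking upper limits gives $L\le qL+(1-q)\lambda\|y-y'\|$. That is,

$$L\le\lambda\|y-y'\|.\tag{3.2}$$

When $(x',y')=(x,y)$, (3.2) says that the sequence $T_y^n(x)$ is Cauchy. Its limit lies in the closed ball $U$ and is fixed by the continuous map $T_y$. Thus $F(\cdot,y)$ has a zero $x(y)$ in $U$.

When $x$ and $x'$ are any zeros in $U$ of $F(\cdot,y)$ and $F(\cdot,y')$, both sequences are constant, and (3.2) says that $\|x-x'\|\le\lambda\|y-y'\|$. This proves (ii) and, with $y'=y$, the uniqueness in (iii). Since $F(x_0,y_0)=0$, uniqueness gives (i). ∎

The proof uses the completeness of $X$ once, to obtain the limit of a Cauchy sequence. It does not require $Y$ or $Z$ to be complete, or $f$ or $F(\cdot,y)$ to be continuous.

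To see what has been saved, consider the direct argument of [3], [4], specialized to Theorem 3.1. Once $T_y$ has been constructed, that argument has three steps:

1. Check that $T_y$ meets the hypotheses of the contraction principle on a ball.
2. Invoke the principle. Its usual proof bounds successive differences by induction, sums a geometric series, passes to the limit, and proves uniqueness.
3. Bound $\|x(y)-x(y')\|$ by a fraction of itself plus a multiple of $\|y-y'\|$, and rearrange.

The derivation of (3.2) is step 3 with $L$ in place of $\|x(y)-x(y')\|$. Of step 2, only the passage to the limit remains. Step 1 shrinks to one substitution in (3.1), because the radii of $U$ and $V$ are in the ratio $\lambda$ and the right side of (3.1) is a convex combination. Relative to [11], the perturbation lemma and the verification of its hypotheses disappear as well.

One could also finish from (3.1) by quoting the contraction principle and carrying out step 3. That would take about as much space as the argument above, but would leave the existence proof inside the quoted theorem. Here the same space contains the entire proof.

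## 4. Application to generalized equations

We now consider the inclusion

$$0\in G(x,y)+M(x),\tag{4.1}$$

where $G:\Xi\times H\to Z$ and $M$ is a multifunction from $X$ to $Z$. When $X=Z$ is a Hilbert space and $M$ is the normal-cone operator of a closed convex set, (4.1) is the variational inequality studied in [11, §4]. Results of the following kind are known [2], [3], [4], [10]. We include this one to show that treating equations first loses nothing: the passage to (4.1) needs no further existence argument.

COROLLARY 4.1. *With the spaces and neighborhoods of §2, let $g:\Xi\to Z$ satisfy $g(x_0)=G(x_0,y_0)$, and suppose that:*

(a) *$g\approx_x G$ at $(x_0,y_0)$;*

(b) *each function $G(x,\cdot)$, $x\in\Xi$, has Lipschitz modulus $\phi$ on $H$;*

(c) *for every $z$ in some neighborhood $W$ of $0$, the inclusion $z\in g(x)+M(x)$ has exactly one solution $s(z)$ in $\Xi$;*

(d) *$s(0)=x_0$, and $s$ is Lipschitzian on $W$ with modulus $\kappa$.*

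*Then, given any $\lambda>\kappa\phi$, there are neighborhoods $U$ of $x_0$ and $V$ of $y_0$ such that (4.1) has exactly one solution $x(y)$ in $U$ for every $y\in V$. Moreover, $x(y_0)=x_0$, and $x(\cdot)$ has Lipschitz modulus $\lambda$ on $V$.*

PROOF. By (a) and (b), the function $e(x,y)=g(x)-G(x,y)$ is continuous at $(x_0,y_0)$, where it vanishes. It therefore maps some neighborhood $\Xi'\times H'\subset\Xi\times H$ of that point into $W$. On this neighborhood define the $X$-valued functions

$$F(x,y)=x-s(e(x,y)),\qquad f(x)=x-x_0.$$

Then $F(x_0,y_0)=f(x_0)=0$. Since $f(x)-F(x,y)=s(e(x,y))-x_0$, hypotheses (a) and (d) give $f\approx_x F$. By (b) and (d), each $F(x,\cdot)$ has Lipschitz modulus $\kappa\phi$. The translation $f$ satisfies the last two hypotheses of Theorem 3.1 with $d_0=1$.

Finally, by (c), $F(x,y)=0$ holds exactly when $e(x,y)\in g(x)+M(x)$, which is (4.1). Theorem 3.1 now gives all the conclusions. ∎
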